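# Future-Dependent Off-Policy Evaluation in Detectable POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider off-policy evaluation (OPE) in partially observable MDPs (POMDPs) with arbitrary latent state spaces. Future-dependent value functions avoid the curse of horizon when certain inverse problems between the latent state and its proxies can be solved exactly and stably. We show that the proxies only need to *detect* the state: whatever they miss must be forgotten, on some time scale $\tau$, under the evaluation policy. Value functions with constant error can then be boosted to any accuracy. A minimax estimator that selects its own window needs $\tilde O\big((T/\epsilon)^{2+\tau\log C_\mu}\big)$ samples, where $T$ is the horizon and $C_\mu$ bounds the one-step importance ratio. We prove that this exponent is optimal in both $T$ and $\epsilon$. We then determine when latent overlap breaks the curse of horizon for arbitrary time-varying dynamics with a given process noise and sensor. It does so if and only if no bit can pass through the noise without error while staying invisible to the sensor. For a continuous injective sensor and a full-support behavior policy, the rate is nearly parametric however ill-posed the sensor is.

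## 1 Introduction

Off-policy evaluation estimates the value of an evaluation policy from trajectories collected under a behavior policy. Importance sampling [1] does this in any environment, but its variance grows exponentially with the horizon. In MDPs, this curse of horizon can be avoided when the two policies have overlapping state distributions [2, 3]. In POMDPs the state is hidden, and those methods do not apply.

Uehara et al. [4] proposed a remedy. They represent the latent value function exactly as the conditional mean of a function of future observations, and they learn that function with histories as instruments. Their guarantee needs this representation to exist and to lie in a given class. It also needs a finite measure of ill-posedness for the instruments. Both requirements are demanding in large environments. With a continuous state and a noisy sensor, the relevant operators typically have unbounded inverses. If part of the state is never sensed, they have no inverses at all.

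Hu and Wager [5] take the opposite route and use no proxies. Their sample complexity has an exponent that grows linearly with the mixing time. A single slow variable makes this guarantee ineffective, even if that variable is easy to observe.

This paper asks what the proxies actually have to reveal. The answer is the part of the state that the evaluation policy is slow to forget, and only to constant accuracy. The error of a crude value function is itself a function of the latent state. After one importance-weighted Bellman backup, the part of this error that has not decayed can again be approximated by a proxy and removed. Our contributions are as follows.

- We introduce detectability and show that it identifies the policy value (Theorem 1). It requires neither exact realizability, nor invertibility, nor mixing, nor latent overlap.
- We give a minimax estimator with sample complexity $\tilde O((T/\epsilon)^{2+\tau\log C_\mu})$ that does not need to know $\tau$ (Theorem 2). We prove a matching lower bound (Theorem 3). The exponent of [4] is the case $\tau=0$, and that of [5] is the case of uninformative proxies.
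- For time-varying systems with a given noise and sensor, we give a necessary and sufficient condition for polynomial sample complexity under latent overlap (Theorem 4).

### 1.1 Related Literature

**OPE with proxies.** Zhang and Jiang [6] bound future-dependent value functions and history weights through outcome and belief coverage. They treat history-dependent policies with a realizable model class in [7]. Like [4], these results rely on exact solutions of the inverse problems. Nonparametric rates in confounded POMDPs depend on the degree of ill-posedness [8]. Exponential lower bounds for history-dependent behavior policies appear in [9, 10]. Our hard instances share with [9] the device of a reset that erases the informative transition.

**OPE by forgetting.** The form of our exponent, and the use of a hidden counter in the lower bound, come from Hu and Wager [5]. Truncated importance sampling was combined with value models in [11]. Lepski's method was used to select the truncation in [5, 12]. Finite-window approximations based on filter stability are studied in [13, 14, 15]. Dann et al. [16] extrapolate expected rewards in time-homogeneous low-rank models, with a horizon exponent proportional to the rank. We assume neither low rank nor time homogeneity.

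**Detectability in control and filtering.** Detectability is classical for linear systems [17]. The inequalities in Lemma 1 are analogues of the weak observability inequalities of [18], and alternating correction with dissipation goes back to [19]. Van Handel [20] related detectability to filter stability, and one step in the proof of Theorem 4 is a quantitative martingale argument in that spirit. The control results concern a known system. Here the corrections must be learned from off-policy data, and the errors they correct are never observed.

## 2 Preliminaries

**Model setup.** A trajectory is generated by
$$S_0\sim\nu,\quad O_t\sim\mathbb O(\cdot\mid S_t),\quad A_t\sim\pi(\cdot\mid O_t),\quad (R_t,S_{t+1})\sim\mathbb T(\cdot\mid S_t,O_t,A_t),$$
with $|R_t|\le1$. All spaces are general measurable spaces. We treat two cases together.

- In the *discounted* case, $\gamma<1$ and $T=1/(1-\gamma)$.
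- In the *episodic* case, $\gamma=1$ and the process stops after $T$ steps. The time index is part of the state and the observation. Functions of variables beyond the last step are zero.

The goal is to estimate the normalized value $J=T^{-1}\mathbb E_{\pi^e}[\sum_t\gamma^tR_t]\in[-1,1]$ of a memoryless policy $\pi^e$.

**Offline data.** The data $\mathcal D$ consist of $n$ independent trajectories of observations, actions and rewards under a known memoryless policy $\pi^b$. We assume
$$\mu(o,a):=\pi^e(a\mid o)/\pi^b(a\mid o)\le C_\mu$$
for some $C_\mu>1$, and write $\mu_t=\mu(O_t,A_t)$. The history $H_h$ is the part of the trajectory before time $h$, and the future $F_h$ is the rest. A generic future is written $F=(O,A,R,F')$. Population and sample averages under $\pi^b$ are denoted by $\mathbb E$ and $\mathbb E_{\mathcal D}$.

**Notation.** For a signed measure $x$ and a function $v$, let $xv=\int v\,dx$. The norm $\|x\|_1$ is the total variation norm, equal to one for a probability measure. Define
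$$r(s)=T^{-1}\mathbb E_{\pi^e}[R\mid S=s],\qquad (Pv)(s)=\gamma\,\mathbb E_{\pi^e}[v(S')\mid S=s].$$
The latent value function is $V=\sum_tP^tr$, and the occupancy measure is $d=T^{-1}\sum_t\nu P^t$. Thus $\|V\|_\infty\le1$, $\|d\|_1=1$ and $J=\nu V$. We set $0^0=1$.

**Proxy classes.** Let $\mathcal Q_0$ be a finite symmetric set of functions of the first $M_F$ steps of the future, bounded by $C_{\mathcal Q}\ge1$. Let $\Xi_0$ be a finite symmetric set of functions $\xi(H_h)$, each attached to its own time $h$ and bounded by $C_\Xi\ge1$. Their sets of convex combinations are $\mathcal Q$ and $\Xi$. Define
$$\bar g(s)=\mathbb E[g(F)\mid S=s],\qquad \bar\xi(\cdot)=\mathbb E[\xi(H_h)\mathbf 1\{S_h\in\cdot\}],$$
and extend the second map linearly to $\Xi$. We abbreviate $\xi(H_h)g(F_h)$ to $\xi g$. Since $H_h\perp F_h\mid S_h$, we have $\mathbb E[\xi g]=\bar\xi\bar g$.

## 3 Identification via Boosted Future-Dependent Value Functions

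A future-dependent value function in the sense of [4] solves $\bar g=V$. We allow an error, provided that one step later it can be corrected up to a factor $\rho$.

**Definition 1 (Detectability).** Let $\rho\in[0,1]$ and $B\ge1$. The problem is *$\rho$-detectable* with bound $B$ if the following hold.

- **(a) Futures.** There are $q_j\in\mathcal Q$ and functions $v_j$ such that, for all $j\ge0$,
$$v_0=V,\qquad Pv_j=\bar q_j+\rho v_{j+1},\qquad\|v_j\|_\infty\le B.$$
- **(b) Histories.** There are $\xi_j\in\Xi$ and signed measures $x_j$ such that, for all $j\ge0$,
$$x_0=d,\qquad x_jP=\bar\xi_j+\rho x_{j+1},\qquad\|x_j\|_1\le B.$$

We call $\tau=1/\log(1/\rho)$ the *hidden forgetting time*, with $\tau=0$ when $\rho=0$.

Detectability with $\rho$ implies detectability with any $\rho'>\rho$: multiply the $j$th terms by $(\rho/\rho')^j$. Every discounted problem is $\gamma$-detectable with zero proxies, so we can always take $\tau\le T$. The next lemma gives one-step criteria that do not involve the reward.

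**Lemma 1 (Detect or forget).** *Every $Pv$ with $\|v\|_\infty\le1$ is within $\rho$ of some $\bar q$, $q\in\mathcal Q$, if and only if*
$$\|xP\|_1\le\rho\|x\|_1+\max_{q\in\mathcal Q}x\bar q\quad\text{for all signed measures }x.\tag{1}$$
*Every $xP$ with $\|x\|_1\le1$ is within $\rho$ of some $\bar\xi$, $\xi\in\Xi$, if and only if*
$$\|Pv\|_\infty\le\rho\|v\|_\infty+\max_{\xi\in\Xi}\bar\xi v\quad\text{for all bounded }v.\tag{2}$$
*These properties imply (a) and (b), respectively, with $B=1$.*

Condition (1) weakens observability. A difference between state distributions that the future does not see has only to shrink. Condition (2) weakens invertibility in the same way. The approximation error $\rho$ may be a constant such as $0.9$, regardless of the horizon and the desired accuracy.

**Example 1 (Exact proxies).** Suppose $\bar g_V=V$ and some history weight $w$ satisfies $\bar w=d$. Both exist under the tabular rank conditions of [4] when every state is covered. If the classes contain $q_0(F)=\gamma\mu(O,A)g_V(F')$ and $\xi_0(H_{h+1})=\gamma w(H_h)\mu_h$, then $\tau=0$.

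**Example 2 (Mixing).** In the discounted case, suppose $\|xP\|_1\le\rho\|x\|_1$ whenever $x$ has total mass zero, as in [5]. Then $Pv$ is within $\rho\|v\|_\infty$ of a constant, so (a) holds with constant proxies. Condition (b) holds with $B=2$, by taking $\xi_0=\gamma\mu_0$ and, for $j\ge1$, $\xi_j=0$ and $x_j=(d-\nu)(P/\rho)^j$. Here $\tau$ is the mixing time.

**Example 3 (Tabular setting).** Call a left eigenvector $x$ of $P$ *invisible* if $x\bar q=0$ for all $q\in\mathcal Q$. Call a right eigenvector $v$ invisible if $\bar\xi v=0$ for all $\xi\in\Xi$. The following lemma interprets $\tau$ as the lifetime of the slowest invisible mode.

**Lemma 2.** *Let the state space be finite and $\rho>0$. If every invisible eigenvector has an eigenvalue of modulus less than $\rho$, the problem is $\rho$-detectable after scaling $\mathcal Q$ and $\Xi$ by a large enough constant. If an invisible eigenvector with $xV\ne0$ or $dv\ne0$ has an eigenvalue of modulus greater than $\rho$, no scaling suffices.*

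We now turn weak approximations into accurate ones. Define the off-policy backup
$$(\mathcal Bg)(F)=\mu(O,A)\{R/T+\gamma g(F')\},$$
so that $\overline{\mathcal Bg}=r+P\bar g$.

**Definition 2 (Boosted future-dependent value functions).** For $\mathbf q=(q_0,\dots,q_{L-1})\in\mathcal Q^L$, let
$$g_0=0,\qquad g_{t+1}=\mathcal Bg_t+\rho^tq_t.\tag{3}$$
The loss of $\mathbf q$ is
$$\mathcal L(\mathbf q)=\sum_{t=0}^L\rho^{L-t}\max_{\xi\in\Xi_0}\mathbb E[\xi\,(\mathcal Bg_t-g_t)].\tag{4}$$

The loss depends only on observable variables. Each summand is nonnegative, since $\Xi_0$ is symmetric.

**Theorem 1 (Identification).** *Let $L\ge1$.*

*(1a) Under (a), some $\mathbf q^\star\in\mathcal Q^L$ satisfies $\|\bar g_t-V\|_\infty\le B\rho^t$ for all $t\le L$, and*
$$\mathcal L(\mathbf q^\star)\le2(L+1)BC_\Xi\rho^L.$$

*(1b) Under (b), every $\mathbf q\in\mathcal Q^L$ satisfies*
$$\big|J-\mathbb E[\mathcal Bg_L(F_0)]\big|\le T\big\{\mathcal L(\mathbf q)+(2L+1)BC_{\mathcal Q}\rho^L\big\}.$$

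*Hence, if the problem is $\rho$-detectable with $\rho<1$, then $\mathbb E[\mathcal Bg_L(F_0)]$ evaluated at any minimizer of $\mathcal L$ converges to $J$ as $L\to\infty$.*

The loss tests the Bellman equation at every stage of (3). This lets the $j$th history correction be paired with the residual at stage $L-j$, so the two sides share one window of $L$ importance ratios. Boosting the value function and the history weight separately would use two windows and would double $\tau$ in the final exponent.

## 4 Estimation with General Function Approximation

> **Algorithm 1: Boosted minimax OPE**
>
> **Input:** data $\mathcal D$, classes $\mathcal Q$ and $\Xi$, window $L$, factor $\rho$.
>
> 1. Compute $\hat{\mathbf q}\in\arg\min_{\mathbf q\in\mathcal Q^L}\hat{\mathcal L}(\mathbf q)$, where $\hat{\mathcal L}$ is (4) with $\mathbb E_{\mathcal D}$ in place of $\mathbb E$.
> 2. Return $\hat J_{L,\rho}=\mathbb E_{\mathcal D}[\mathcal B\hat g_L(F_0)]$.

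Each $g_t$ is affine in $\mathbf q$, so Step 1 is a linear program. For $\rho=0$ and $L=1$ it has the form of the minimax method of [4] without a stabilizer.

**Selecting the window.** Every average in the algorithm is a linear combination of averages of the variables
$$\xi(H_h)\,\mu_h\cdots\mu_{h+i-1}\,\varphi(F_{h+i}).\tag{5}$$
Here $\xi$ is in $\Xi_0$ or is the constant $1$ at time $0$, and $\varphi$ is in $\mathcal Q_0$ or equals $\mu(O,A)R$. Let $N$ bound the number of distinct such variables at any one lag $i$. We can always take $N=(|\mathcal Q_0|+1)(|\Xi_0|+1)$. For $\delta\le1/2$, put
$$K=BC_{\mathcal Q}C_\Xi,\qquad\bar L=1+\Big\lfloor\frac{\log n}{\log C_\mu}\Big\rfloor,\qquad\Lambda=\log\frac{2N\bar L}{\delta},\qquad\eta_L=\sqrt{\frac{C_\mu^{L+1}\Lambda}{n}}.$$

Call $L\ge1$ *admissible* if $\eta_L\le1$. For each admissible $L$, run Algorithm 1 with $\rho_L=\eta_L^{1/L}$. Let $I_L$ be the closed interval of radius $18KT(L+1)^2\eta_L$ around the output. Following Lepski's rule, find the smallest admissible $L$ for which all admissible $I_{L'}$ with $L'\ge L$ have a common point. Let $\hat J$ be such a point, clipped to $[-1,1]$. If no window is admissible, set $\hat J=0$. This rule uses $B$ but not $\rho$.

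**Example 4 (Misspecified linear models).** The method is also useful when $O=S$. Let $\phi(s)\in\mathbb R^p$ satisfy $\|\phi\|_2\le1$, and suppose
$$\|P(s,\cdot)-\phi(s)^\top\lambda\|_1\le\epsilon_0\quad\text{for all }s.$$
Here $\lambda$ is a vector of signed measures with $\|\lambda v\|_2\le\sqrt p\,\|v\|_\infty$. Suppose also that $\Sigma=\mathbb E[\phi(S_h)\phi(S_h)^\top]\succeq I/C$ at some time $h$. Take
$$\mathcal Q_0=\{\pm p\,\phi_i(O)\}_i,\qquad \Xi_0=\{\pm C\sqrt p\,\gamma\phi_i(O_h)\mu_h\}_i.$$

For $\|v\|_\infty\le1$, the function $Pv$ is within $\epsilon_0$ of $\phi^\top\lambda v\in\mathcal Q$. For $\|x\|_1\le1$, let $w=(x\phi)^\top\Sigma^{-1}\phi$ and $\xi=\gamma w(O_h)\mu_h\in\Xi$. Then $\bar\xi=\mathbb E[w(S_h)P(S_h,\cdot)]$ and $\mathbb E|w(S_h)|\le\sqrt C$. So $xP$ and $\bar\xi$ are within $\epsilon_0$ and $\epsilon_0\sqrt C$, respectively, of $(x\phi)^\top\lambda$.

By Lemma 1, we may take $\rho=\epsilon_0(1+\sqrt C)$ whenever this is below one. The usual one-step analysis leaves a bias proportional to $T\epsilon_0$. By Theorem 2 below, the error of our estimator tends to zero at a polynomial rate, for a misspecification level that does not depend on $T$.

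## 5 Finite Sample Results

**Accuracy of $\hat J$.**

**Theorem 2 (Upper bound).** *Suppose the problem is $\rho$-detectable with bound $B$ and $\rho<1$. With probability at least $1-\delta$, the following both hold. For every admissible $L$ and every $\rho'\in[\rho,1]$,*
$$|\hat J_{L,\rho'}-J|\le9KT(L+1)^2\{(\rho')^L+\eta_L\}.\tag{6}$$
*The adaptive estimator satisfies*
$$|\hat J-J|\le36\,C_\mu K\,T\,\bar L^2\Big(\frac\Lambda n\Big)^{1/(2+\tau\log C_\mu)}.\tag{7}$$

For fixed $\tau$ and $C_\mu$, accuracy $\epsilon$ therefore takes
$$n=\tilde O\big((KT/\epsilon)^{2+\tau\log C_\mu}\log(N/\delta)\big)$$
trajectories. The sizes of the state and observation spaces do not appear. Enlarging the proxy classes increases $K$ and $\log N$, but it can lower the exponent.

**Optimality.** The exponent cannot be improved.

**Theorem 3 (Lower bound).** *Fix $\rho\in(0,1)$ and $C_\mu>1$. There are constants $c,T_0>0$ and classes $\mathcal Q,\Xi$, depending only on $\rho$ and $C_\mu$, with the following property. Let $T\ge T_0$ be an integer, and let $\epsilon\le1/128$ satisfy $\tau\log(T/\epsilon)\le T/2$. Then there are two discounted problems with the same policies, both $\rho$-detectable with $B=1$, such that any estimator that is $\epsilon$-accurate with probability $3/4$ on both needs at least*
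$$c\,(T/\epsilon)^{2+\tau\log C_\mu}$$
*logged steps in total, for any prescribed trajectory lengths.*

With these classes, our estimator reads $O(\log n)$ steps of each trajectory. Theorems 2 and 3 therefore agree up to logarithmic factors. Neither half of Definition 1 suffices alone.

**Proposition 1.** *Let $T=3m$ and $C_\mu=2$. There is a pair of episodic problems with two states per step for which (a) holds with $\rho=0$, $B=1$ and $C_{\mathcal Q}=2$, but accuracy $1/4$ with probability $3/4$ needs at least $2^{m-1}$ episodes. The same is true with (b) in place of (a) and $C_\Xi=4$.*

## 6 When Is Latent Overlap Enough?

A central aim of the future-dependent approach is to let overlap of latent states do the work that state overlap does in MDPs. We now characterize the sensors for which this is possible. Consider the episodic system
$$Y_t\sim\mathbb K(\cdot\mid U_t),\qquad O_t\sim\mathbb O(\cdot\mid Y_t),\qquad(R_t,U_{t+1})\sim f_t(\cdot\mid Y_t,A_t).$$
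Here $Y_t$ is the physical state, $\mathbb K$ is the process noise and $\mathbb O$ is the sensor. The kernels $f_t$ are unknown and arbitrary. They may be discontinuous and may change at every step, and the evaluation policy need not mix. This is a POMDP with latent state $(t,U_t)$.

We assume that $U_t$ and $Y_t$ take values in compact metric spaces, which may be finite. We also assume that $\mathbb K$ has a jointly continuous density $k(u,y)$ with respect to some probability measure.

Fix $\mathbb K$, $\mathbb O$, $C_\mu\ge2$ and $c>0$. Let $\mathfrak M_T$ be the class of all such problems of length $T$ with $\mu\le C_\mu$ and with *latent overlap*: the density $p_t$ of $Y_t$ under $\pi^b$ is at least $c$ for every $t$. To leave room for this condition, we assume that $x^\circ\mathbb K$ has density at least $2c$ for some distribution $x^\circ$. Let $n^\star(T,\epsilon)$ be the least number of episodes with which some estimator is $\epsilon$-accurate with probability $3/4$ throughout $\mathfrak M_T$.

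**Definition 3 (Hidden bit).** The pair $(\mathbb K,\mathbb O)$ *hides a bit* if there are distributions $x_+,x_-$ such that $x_+\mathbb K$ and $x_-\mathbb K$ are mutually singular, while $x_+\mathbb K\mathbb O=x_-\mathbb K\mathbb O$.

**Theorem 4 (Dichotomy).** *In the following, constants depend only on $\mathbb K,\mathbb O,c,C_\mu$ and $\alpha$.*

*(4a) If $(\mathbb K,\mathbb O)$ hides a bit, then $n^\star(T,1/4)\ge2^{T/2-1}$ for all $T\ge2$.*

*(4b) Otherwise, $n^\star(T,\epsilon)$ is bounded by a polynomial in $T/\epsilon$.*

*(4c) Suppose $y\mapsto\mathbb O(\cdot\mid y)$ is continuous in total variation and $\mathbb O$ is injective on signed measures. Restrict the class to finite action sets with $\pi^b\ge1/C_\mu$. Then for every $\alpha>0$,*
$$n^\star(T,\epsilon)=O\big((T/\epsilon)^{2+\alpha}\big).$$

Both upper bounds are attained by the estimator of Section 4. For finite systems without process noise, the condition in (4b) says that the emission distributions are linearly independent. With process noise it is weaker.

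Part (4c) assumes nothing about the decay of the sensor's singular values. For example, it covers additive Gaussian observation noise on a torus, whose Fourier coefficients are nonzero but decay faster than exponentially. The degree of ill-posedness affects only the constant.

## 7 Conclusion

We have shown that proxies in OPE need only detect what the evaluation policy is slow to forget. The lifetime of everything else determines the minimax exponent. For systems with a given noise and sensor, this leads to an exact criterion for breaking the curse of horizon under latent overlap.

Several questions remain. We have not determined the optimal dependence on $K$, nor the best exponent in (4b). Our history condition is a weak form of weight realizability, so Theorem 2 does not formally contain the guarantee of [4] based on Bellman completeness. Unknown behavior policies and evaluation policies with long memory are also left open.

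## A Proof of Section 3

### A.1 Proof of Lemma 1

We use the minimax theorem [21]: for a function that is affine in each argument, a minimum over a finite-dimensional simplex commutes with a supremum over a convex set. If (1) holds and $\|v\|_\infty\le1$, then
$$\min_{q\in\mathcal Q}\|Pv-\bar q\|_\infty=\sup_{\|x\|_1\le1}\Big\{xPv-\max_{q\in\mathcal Q}x\bar q\Big\}\le\rho.$$
Conversely, $\|Pv-\bar q\|_\infty\le\rho$ gives $xPv\le x\bar q+\rho\|x\|_1$. Taking the supremum over $v$ yields (1).

Applying the approximation repeatedly, starting from $v_0=V$, gives (a) with $B=1$. If $\rho=0$, take $v_j=0$ for $j\ge1$. Exchanging the roles of functions and measures proves the claims about (2). ∎

### A.2 Proof of Lemma 2

Let $E$ be the matrix with columns $\bar q$, $q\in\mathcal Q_0$. The Hautus criterion [17], applied to $P/\rho$, says the following. Some real matrix $G$ makes the spectral radius of $P-EG$ less than $\rho$ if and only if no left eigenvector $x$ of $P$, with eigenvalue of modulus at least $\rho$, has $xE=0$.

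For such a $G$, the sequence $v_j=\rho^{-j}(P-EG)^jV$ is bounded and satisfies $Pv_j=EGv_j+\rho v_{j+1}$. Since $Gv_j$ is bounded, this gives (a) after scaling $\mathcal Q$.

Conversely, if $x$ is invisible with eigenvalue $\zeta$, then (a) implies $\zeta^jxV=\rho^jxv_j$. This contradicts boundedness when $|\zeta|>\rho$ and $xV\ne0$. Transposing gives both statements for (b). ∎

### A.3 Proof of Theorem 1

Write $b_t=r+P\bar g_t-\bar g_t$ for the latent Bellman residual. Since $V=r+PV$,
$$b_t=(I-P)(V-\bar g_t),\qquad\mathcal L(\mathbf q)=\sum_{t=0}^L\rho^{L-t}\max_{\xi\in\Xi}|\bar\xi b_t|.\tag{8}$$

**Proof of (1a).** Take the $q_t$ of Definition 1. We claim that $V-\bar g_t=\rho^tv_t$. This holds for $t=0$, and inductively
$$V-\bar g_{t+1}=P(V-\bar g_t)-\rho^t\bar q_t=\rho^t(Pv_t-\bar q_t)=\rho^{t+1}v_{t+1}.$$
Hence $\|b_t\|_\infty\le2B\rho^t$. Since $\|\bar\xi\|_1\le C_\Xi$, each summand in (8) is at most $2BC_\Xi\rho^L$.

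**Proof of (1b).** Fix any $\mathbf q$. Set $q_L=0$, so that $g_{L+1}=\mathcal Bg_L$. By (8) and the definition of $d$,
$$J-\mathbb E[\mathcal Bg_L(F_0)]=\nu(V-\bar g_{L+1})=T\,d\,b_{L+1}.$$
From $\bar g_{t+1}-\bar g_t=b_t+\rho^t\bar q_t$ we get
$$b_{t+1}=Pb_t+\rho^t(P-I)\bar q_t.$$

Define $a_j=\rho^jx_jb_{L+1-j}$ for $0\le j\le L+1$. Combining the last display with $x_jP=\bar\xi_j+\rho x_{j+1}$ gives, for $j\le L$,
$$a_j=a_{j+1}+\rho^j\bar\xi_jb_{L-j}+\rho^Lx_j(P-I)\bar q_{L-j}.$$
Summing over $j$, and using $x_0=d$, $b_0=r$ and $q_L=0$, we obtain
$$d\,b_{L+1}=\sum_{j=0}^L\rho^j\bar\xi_jb_{L-j}+\rho^L\sum_{j=1}^Lx_j(P-I)\bar q_{L-j}+\rho^{L+1}x_{L+1}r.$$
In absolute value, the three terms are at most $\mathcal L(\mathbf q)$, $2LBC_{\mathcal Q}\rho^L$ and $B\rho^L$. ∎

## B Proof of Section 5

### B.1 Proof of Theorem 2

**First step: concentration.** A product of $i$ consecutive ratios has mean at most one and is at most $C_\mu^i$. So a variable (5) at lag $i$ is bounded by $C_{\mathcal Q}C_\Xi C_\mu^{i+1}$, and its second moment is at most $(C_{\mathcal Q}C_\Xi)^2C_\mu^{i+1}$.

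Apply Bernstein's inequality and a union bound to the at most $N\bar L$ variables with $i<\bar L$. With probability $1-\delta$, for every admissible $L$, each variable with $i\le L$ has a sample mean within
$$C_{\mathcal Q}C_\Xi\big(\sqrt2\,\eta_L+\tfrac43\eta_L^2\big)\le3C_{\mathcal Q}C_\Xi\eta_L=:e_L$$
of its expectation. By linearity, the same holds with any $\varphi\in\mathcal Q$. We work on this event.

**Second step: a fixed window.** The problem is $\rho'$-detectable, so it suffices to prove (6) with $\rho$ written for $\rho'$. Let $(\mathcal Wg)(F)=\gamma\mu(O,A)g(F')$ and $\varphi_r(F)=\mu(O,A)R$. Unrolling (3) gives
$$g_t=\frac1T\sum_{i<t}\mathcal W^i\varphi_r+\sum_{j<t}\rho^j\mathcal W^{t-1-j}q_j,$$
and therefore
$$\mathcal Bg_t-g_t=\frac1T\mathcal W^t\varphi_r+\sum_{j<t}\rho^j(\mathcal W^{t-j}-\mathcal W^{t-1-j})q_j.$$

The residual at stage $t$ has $2t+1$ terms, with lags at most $t$ and coefficients at most one in absolute value. Thus $|\hat{\mathcal L}-\mathcal L|\le(L+1)^2e_L$ uniformly on $\mathcal Q^L$, and
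$$\mathcal L(\hat{\mathbf q})\le\mathcal L(\mathbf q^\star)+2(L+1)^2e_L.$$
Likewise, $\mathcal B\hat g_L$ has $2L+1$ terms, so the final average adds an error of at most $(2L+1)e_L$. Theorem 1 now gives
$$|\hat J_{L,\rho}-J|\le T\big\{2(L+1)B(C_{\mathcal Q}+C_\Xi)\rho^L+3(L+1)^2e_L\big\}.$$
This implies (6), since $B(C_{\mathcal Q}+C_\Xi)\le2K$.

**Third step: adaptation.** Put $\beta=2+\tau\log C_\mu$ and $u=C_\mu\Lambda/n$. If $u>1$, the right side of (7) exceeds $2$ and there is nothing to prove. So assume $u\le1$.

The condition $\rho_L\ge\rho$ is equivalent to $(\rho^2/C_\mu)^L\le u$. Let $L_\star\ge1$ be the first $L$ for which it holds. It then holds for all larger $L$. We claim that
$$\eta_{L_\star}^2=C_\mu^{L_\star}u\le C_\mu u^{2/\beta}.\tag{9}$$
This is clear if $L_\star=1$. Otherwise $\rho>0$, and we have $\rho^2/C_\mu=\rho^\beta$ and $C_\mu=\rho^{2-\beta}$. Minimality gives $\rho^{L_\star-1}>u^{1/\beta}$. Hence $C_\mu^{L_\star-1}\le u^{2/\beta-1}$, which proves (9). In particular, $\eta_{L_\star}\le C_\mu(\Lambda/n)^{1/\beta}$.

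If $L_\star$ is not admissible, the right side of (7) again exceeds $2$. If it is admissible, (6) shows that $J\in I_L$ for every admissible $L\ge L_\star$. The selected point therefore lies in $I_{L_\star}$, and its error is at most $36KT(L_\star+1)^2\eta_{L_\star}$. Clipping cannot increase the error, and $L_\star+1\le\bar L$. ∎

### B.2 Proof of Theorem 3

**Construction.** Let $\ell$ be the largest integer with
$$\rho^\ell\ge\frac{256\,\epsilon}{(1-\rho)T}.$$
For large $T_0$, the hypotheses give $1\le\ell\le T/2$.

There are *open* states $(b,j)$, with $b\in\{\pm1\}$ and $0\le j<\ell$, and two *committed* states $\langle b\rangle$. The observation is $0$ in an open state and $b$ in $\langle b\rangle$. The initial state is $(b,0)$ with $b$ uniform. In the model indexed by $\sigma\in\{\pm1\}$, the four actions work as follows.

- **Reset$_\pm$** moves any state to $(b,0)$, where $b$ is drawn afresh with mean $\pm1/2$.
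- **Commit** moves $(b,j)$ to $\langle b\rangle$ and leaves $\langle b\rangle$ unchanged.
- **Wait** leaves $\langle b\rangle$ unchanged. In $(b,j)$ it tosses a coin with success probability $\rho$. Failure leads to $(b,0)$. Success leads to $(b,j+1)$ if $j<\ell-1$, and to $(\sigma,j)$ if $j=\ell-1$.

The reward is $b$ if the state is committed or the action is Commit. It is $0$ otherwise.

The behavior policy waits with probability $1/C_\mu$ and takes each other action with probability $c_0=(1-1/C_\mu)/3$. The evaluation policy commits with probability $1/T$ and otherwise waits. For large $T_0$ we have $\mu\le C_\mu$.

**First step: detectability.** Let $\mathcal Q$ consist of all functions of $(O,A,R)$ bounded by $1/c_0$. Let $\Xi$ consist of all functions of $H_1$ bounded by $2/c_0$. Both are convex hulls of a fixed number of functions.

Write $P=P_1+P_2$, where $P_2$ is the contribution of a successful coin toss. The operator $P_2$ has norm at most $\rho$.

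For $\|v\|_\infty\le1$, the function $P_1v$ does not depend on $j$. Denote its value on open states by $\psi(b)$. It equals $\bar q$ for the following element of $\mathcal Q$:
$$q=(P_1v)(\langle O\rangle)\ \text{ if }O\ne0,\qquad q=\mathbf 1\{A=\text{Commit}\}\,\psi(R)/c_0\ \text{ if }O=0.$$

For $\|x\|_1\le1$, the measure $xP_1$ has norm at most one and is supported on the states $\langle b\rangle$ and $(b,0)$. The point masses at these states equal $\bar\xi$ for, respectively,
$$\xi=\frac{2\cdot\mathbf 1\{A_0=\text{Commit},R_0=b\}}{c_0},\qquad\xi=\frac{3\cdot\mathbf 1\{A_0=\text{Reset}_b\}-\mathbf 1\{A_0=\text{Reset}_{-b}\}}{2c_0}.$$
So $xP_1=\bar\xi$ for some $\xi\in\Xi$. Lemma 1 gives $\rho$-detectability with $B=1$.

**Second step: the values differ.** Let $\theta_t$ be the probability that $t$ tosses contain $\ell$ consecutive successes. After $t$ waits from $(b,0)$, the bit has been overwritten by $\sigma$ with probability $\theta_t$. We have $\theta_t=0$ for $t<\ell$. For $t\ge\ell$,
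$$(1-\theta_t)(1-\rho)(t-\ell+1)\rho^\ell\le\theta_t\le(t-\ell+1)\rho^\ell.\tag{10}$$
The upper bound is a union bound. For the lower bound, the first run ends at toss $\ell$ with probability $\rho^\ell$, and at toss $i>\ell$ with probability $(1-\theta_{i-\ell-1})(1-\rho)\rho^\ell$.

By (10),
$$\theta_T\ge\tfrac12\min\{1,(1-\rho)T\rho^\ell/2\}\ge64\epsilon.$$
The evaluation policy first commits at time $t$ with probability $\gamma^t/T$, and it then earns normalized return $\gamma^tb$. Thus $J_-=-J_+$ and
$$J_+=\frac1T\sum_t\gamma^{2t}\theta_t\ge\frac{\gamma^{2T}}{1+\gamma}\,\theta_T\ge\frac{\theta_T}{32}\ge2\epsilon.$$

**Third step: the data are close.** Let $\mathrm h^2$ denote one minus the Hellinger affinity. The logged actions are i.i.d. with the same law in both models. Condition on them, and cut each trajectory after every reset. The resulting segments are independent. The data in a segment are determined by the bit at its first Commit, if there is one.

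If that Commit follows $t$ waits, the bit has mean $(1-\theta_t)m+\sigma\theta_t$ for some $m\in\{0,\pm1/2\}$. When $\theta_t\le1/2$, all outcome probabilities are at least $1/8$ and differ between the models by $\theta_t$, so $\mathrm h^2\le2\theta_t^2$. Otherwise $\mathrm h^2\le1\le4\theta_t^2$.

Among $n_{\rm tot}$ logged steps, the expected number of such segments is at most $n_{\rm tot}C_\mu^{-t}$. The quantity $\mathrm h^2$ is subadditive over independent segments. Averaging over the actions and using (10), we get
$$\mathrm h^2\le4n_{\rm tot}\sum_{t\ge\ell}C_\mu^{-t}(t-\ell+1)^2\rho^{2\ell}=c_1n_{\rm tot}(\rho^2/C_\mu)^\ell=c_1n_{\rm tot}(\rho^\ell)^{2+\tau\log C_\mu},$$
where $c_1$ depends only on $C_\mu$.

An estimator as in the theorem distinguishes the two models. Their total variation distance is then at least $1/2$, so $\mathrm h^2\ge1/8$. Maximality of $\ell$ gives $\rho^\ell<256\epsilon/\{\rho(1-\rho)T\}$, and the claim follows. ∎

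### B.3 Proof of Proposition 1

The state is the time and a bit $b$, initially $+1$. The observation is the time. The behavior policy is uniform on {Keep, Scramble}, and the evaluation policy always keeps. Keep pays $b$ at times $t\ge2m$ and $0$ earlier. It preserves the bit, except that in the second model it flips the bit at time $m$. The two values are $\pm1/3$. Scramble redraws the bit uniformly.

For (a), let Scramble pay the *old* bit. Any function $\psi(t,b)$ then equals $\bar q$ for $q=2\cdot\mathbf 1\{A=\text{Scramble}\}\psi(t,R)$. Suppose a Scramble occurs before time $m$. The bit at time $m$ is then uniform and independent of the data so far, so the flip does not change the law of the data.

For (b), let Scramble pay the *new* bit. The point mass at $(t+1,b)$ then equals $\bar\xi$ for $\xi=4\cdot\mathbf 1\{A_t=\text{Scramble},R_t=b\}$. If a Scramble occurs at one of the times $m,\dots,2m-1$, no flip is ever revealed.

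In both cases, $n$ episodes have total variation distance at most $n2^{-m}$, and this must be at least $1/2$. ∎

## C Proof of Section 6

The unit ball of signed measures on a compact metric space is weak-* sequentially compact. If $x_i\to x$ in this ball, the densities of $x_i\mathbb K$ converge pointwise and boundedly to that of $x\mathbb K$. Hence $\mathcal K=\{x\mathbb K:\|x\|_1\le1\}$ is compact in total variation, and the maximum
$$\rho_\star=\max\{\|y\|_1:y\in\mathcal K,\ y\mathbb O=0\}$$
is attained.

We claim that $\rho_\star=1$ exactly when $(\mathbb K,\mathbb O)$ hides a bit. If it hides a bit, take $x=(x_+-x_-)/2$. Conversely, suppose $\|x\mathbb K\|_1=\|x\|_1=1$ and $x\mathbb K\mathbb O=0$. Then $x$ has total mass zero, so $x=(x_+-x_-)/2$ for two distributions. They satisfy $\|x_+\mathbb K-x_-\mathbb K\|_1=2$, as Definition 3 requires.

### C.1 Proof of (4a)

Choose a measurable $b(y)\in\{\pm1\}$ that equals $\pm1$ almost surely under $x_\pm\mathbb K$. Use the two actions and policies of Section B.3, and let $U_0\sim x^\circ$.

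Scramble draws $U_{t+1}\sim x^\circ$, which ensures $p_t\ge c$. In model $\sigma$, Keep draws $U_1\sim x_\sigma$ at time $0$, and it draws $U_{t+1}\sim x_{b(Y_t)}$ at later times. The reward is $b(Y_t)$ for $t\ge m:=\lceil T/2\rceil$ and $0$ before. The value is $\sigma(T-m)/T$, which has magnitude at least $1/3$.

From time $1$ up to the first Scramble, the observations are i.i.d. with law $x_\sigma\mathbb K\mathbb O$, which does not depend on $\sigma$. After that Scramble, the two models coincide. So the data have the same conditional law whenever a Scramble occurs before time $m$. The total variation distance for $n$ episodes is at most $n2^{-m}$, which forces $n\ge2^{m-1}$. ∎

### C.2 Proof of (4b)

Fix $\rho\in(\rho_\star,1)$.

**First step: futures.** Each $y$ in the compact set $\{y\in\mathcal K:\|y\|_1\ge\rho\}$ has $y\mathbb O(E)\ne0$ for some event $E$. This condition is open in $y$, so finitely many events serve the whole set. Let $Z=z(O)$ be their vector of indicators, and let $\mathbb O_z$ be the kernel from $Y$ to $Z$. On this compact set, $\|y\mathbb O_z\|_1$ is at least some $1/\kappa>0$. By homogeneity,
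$$\|x\mathbb K\|_1\le\rho\|x\|_1+\kappa\|x\mathbb K\mathbb O_z\|_1\quad\text{for all }x.\tag{11}$$

Let $\mathcal Q$ consist of all functions of $(t,Z_t)$ bounded by $\kappa$. Split a signed measure on latent states into its time slices $x^t$. Since $U_{t+1}$ is generated from $Y_t$ by a Markov kernel, $\|xP\|_1\le\sum_t\|x^t\mathbb K\|_1$. Applying (11) to each slice gives (1).

**Second step: history weights.** Let $C=\max k/c$. Choose an integer $M$ with
$$2+(\kappa+1)\sqrt{CM}\le(1-\rho)M/2.$$
Fix a state $s=(t,u)$ with $t+M<T$. Let $\tilde{\mathbb E}$ refer to the process that starts from $Y_t\sim p_t$ and then follows $\pi^e$. Put $W=k(u,Y_t)/p_t(Y_t)$. Then $0\le W\le C$ and $\tilde{\mathbb E}W=1$. Weighting by $W$ gives the process started at $s$.

For $1\le m\le M$, define
$$\mathcal G_m=\sigma(Z_t,\dots,Z_{t+m-1}),\qquad w_m=\tilde{\mathbb E}[W\mid\mathcal G_m],$$
$$X_m(\cdot)=\tilde{\mathbb E}[(W-w_m)\mathbf 1\{U_{t+m}\in\cdot\}\mid\mathcal G_m],\qquad\Delta_m=\tilde{\mathbb E}\|X_m\|_1.$$
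Equivalently, $\Delta_m=\tilde{\mathbb E}\big|\tilde{\mathbb E}[W-w_m\mid\mathcal G_m,U_{t+m}]\big|$. In particular, $\Delta_1\le2$.

By the Markov property, replacing $U_{t+m}$ by $Y_{t+m}$ in the definition of $X_m$ gives $X_m\mathbb K$. Replacing it by $Z_{t+m}$ gives $X_m\mathbb K\mathbb O_z$. Therefore, for $m<M$,
$$\tilde{\mathbb E}\|X_m\mathbb K\mathbb O_z\|_1=\tilde{\mathbb E}|w_{m+1}-w_m|=:\iota_m.$$
The pair $(Z_{t+m},U_{t+m+1})$ is generated from $Y_{t+m}$ by a Markov kernel, so
$$\tilde{\mathbb E}\big|\tilde{\mathbb E}[W-w_m\mid\mathcal G_{m+1},U_{t+m+1}]\big|\le\tilde{\mathbb E}\|X_m\mathbb K\|_1.$$
Replacing $w_m$ by $w_{m+1}$ on the left costs at most $\iota_m$. By (11),
$$\Delta_{m+1}\le\rho\Delta_m+(\kappa+1)\iota_m.$$

Martingale increments are orthogonal, so $\sum_m\iota_m^2\le\tilde{\mathbb E}W^2\le C$. Summing the recursion and applying Cauchy–Schwarz gives
$$(1-\rho)\sum_{m=1}^M\Delta_m\le2+(\kappa+1)\sqrt{CM}.$$
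Hence $\Delta_m\le1/2$ for some $m\le M$.

For this $m$, let $\xi=w_m\,\mu_t\cdots\mu_{t+M-1}$, which is a function of $H_{t+M}$. Then
$$P^M(s,\cdot)-\bar\xi=\tilde{\mathbb E}[(W-w_m)\mathbf 1\{S_{t+M}\in\cdot\}].$$
The right side is the image of $\tilde{\mathbb E}X_m$ under a Markov kernel, so its norm is at most $1/2$. If instead $t+M\ge T$, then $P^M(s,\cdot)=0$ and we take $\xi=0$.

**Third step: histories.** Let $\Xi'$ be the convex hull, over all $t$, of the functions $w(Z_t,\dots,Z_{t+M-1})\mu_t\cdots\mu_{t+M-1}$ with $|w|\le C$, together with $0$. The second step shows that
$$\|P^Mv\|_\infty\le\tfrac12\|v\|_\infty+\max_{\xi\in\Xi'}\bar\xi v.$$
The proof of Lemma 1, applied to $P^M$, gives $y_0=d$ and $y_iP^M=\bar\xi_i+y_{i+1}/2$, with $\|y_i\|_1\le1$ and $\xi_i\in\Xi'$.

Put $\rho_H=2^{-1/M}$ and $x_{iM+l}=y_i(P/\rho_H)^l$ for $0\le l<M$. These measures have norm at most $2$. Within a block, $x_jP=\rho_Hx_{j+1}$. At the end of a block,
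$$x_{iM+M-1}P=2\rho_H\bar\xi_i+\rho_Hx_{(i+1)M}.$$
So the problem is $\max(\rho,\rho_H)$-detectable with $\Xi=2\Xi'$ and $B=2$.

None of $\rho$, $\kappa$, $M$ and $z$ depends on $T$ or on the dynamics. The class $\Xi$ has $O(T)$ generators. Once $\xi$ and the lag are fixed, the variable (5) involves only one time slice of $q$. Thus $N=O(T)$ and $K=O(1)$, and Theorem 2 completes the proof. ∎

### C.3 Proof of (4c)

Choose $\rho>0$ small enough that $\tau\log C_\mu\le\alpha/2$. Injectivity gives $\rho_\star=0$, so the first step of Section C.2 yields (1) for this $\rho$. It remains to prove (2).

For bounded measurable $\psi$, the function $\mathbb O\psi(y)=\int\psi(o)\,\mathbb O(do\mid y)$ is continuous. By injectivity, no nonzero signed measure annihilates all these functions. By the Hahn–Banach and Riesz theorems, they are dense in the continuous functions.

Let $\bar\pi_t(a\mid y)=\int\pi^e_t(a\mid o)\,\mathbb O(do\mid y)$. Consider the functions
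$$y\mapsto k(u,y)\,\bar\pi_t(a\mid y)/p_t(y)\tag{12}$$
over all $u$, $t$, $a$ and all problems in the class. The densities $p_t$ are mixtures of the $k(u,\cdot)$ and are at least $c$. The functions $\bar\pi_t$ inherit the modulus of continuity of $\mathbb O$. So the family (12) is uniformly bounded and equicontinuous.

By the Arzelà–Ascoli theorem and density, there is a finite set $\Psi$ of bounded functions such that every function (12) is uniformly within $\rho/C_\mu$ of $\mathbb O\psi$ for some $\psi\in\Psi$. The set $\Psi$ depends only on $\mathbb K,\mathbb O,c,C_\mu$ and $\rho$.

Fix $s=(t,u)$ with $t+1<T$. Choose such a $\psi_a$ for each action, and let
$$\xi(H_{t+1})=\psi_{A_t}(O_t)/\pi^b_t(A_t\mid O_t).$$
The measures $P(s,\cdot)$ and $\bar\xi$ are the images, under the same transition kernel, of measures on $(y,a)$ with densities $k(u,y)\bar\pi_t(a\mid y)$ and $p_t(y)\,\mathbb O\psi_a(y)$. There are at most $C_\mu$ actions, so $\|P(s,\cdot)-\bar\xi\|_1\le\rho$. At the last step, $P(s,\cdot)=0$.

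Hence (2) holds for the symmetric class generated by these $O(T)$ functions. Again $N=O(T)$ and $K=O(1)$. Theorem 2 gives $\tilde O((T/\epsilon)^{2+\alpha/2})$ episodes, which is $O((T/\epsilon)^{2+\alpha})$. ∎
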